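# How Many Degrees of Freedom Does a Parameter Cost? The GCov Portmanteau Test with Heavy-Tailed Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Covariance (GCov) specification test is applied to heavy-tailed causal-noncausal autoregressions after transforming the residuals so that their moments exist. We ask whether this justifies the usual deduction of one degree of freedom per estimated parameter. For errors with tail index $\alpha<2$ and smooth transformations growing like $|u|^\gamma$, $\gamma<\alpha/2$, it does when $\alpha>1+\gamma$. When $\alpha<1+\gamma$, and with Cauchy errors, the statistic converges instead to the squared distance from a Gaussian vector to an explicit cone. In leading symmetric cases a parameter costs half a degree of freedom, and the asymptotic size of the $\chi^2$ test can be arbitrarily close to one. The estimator then has two speeds of convergence, each occurring with a computable probability. We prove that the ordinary residual bootstrap is nevertheless valid, without knowledge of $\alpha$.

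## 1 Introduction

Since Box and Pierce (1970), residual portmanteau statistics have been compared with a $\chi^2$ distribution that loses one degree of freedom per estimated parameter. Gourieroux and Jasiak (2023) extend this rule to the GCov test, which uses the autocovariances of $K$ transformations of the residuals at $H$ lags. With $p$ parameters, their limit is $\chi^2(K^2H-p)$. A main application is to causal-noncausal models of bubbles, for which Cauchy errors are a benchmark [Gourieroux and Zakoian (2017)]. For heavy-tailed errors, Jasiak and Manafi Neyazi (2023) recommend transformations such as logarithms, fractional powers, the logistic function and exponentially damped powers. They also propose a residual bootstrap.

Such transformations restore the central limit theorem at the true parameter, which accounts for the term $K^2H$. This paper asks whether they also justify subtracting $p$. The subtraction rests on the Jacobian of the autocovariances, and that Jacobian involves the untransformed observations.

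We show that the answer changes at $\alpha=1+\gamma$. Below this threshold the Jacobian does not exist, and the tangent space of the model is replaced by a cone, which we compute for every MAR($r,s$) model. From it we obtain the null distribution, the speeds of the estimator and the local power. We then prove that the residual bootstrap gives correct critical values on both sides of the threshold.

The GCov literature assumes differentiable autocovariances. This includes its extensions to regularization [Giancaterini et al. (2025)], misspecification [Manafi Neyazi (2025)] and sample splitting [Jasiak and Manafi Neyazi (2026)]. The bootstrap conditions of Jasiak and Manafi Neyazi (2023) presuppose an asymptotically linear estimator and are stated for purely causal or purely noncausal models. Other diagnostics for infinite-variance autoregressions use a separate, fast estimator [Cui, Wu and Fisher (2012), Davis et al. (2018)], whereas the GCov estimator minimizes the test statistic itself. Hill and Renault (2010) obtain fast Gaussian rates for moment estimators by tail trimming.

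Distances to cones appear as limits in Chernoff (1954), and the associated $\chi^2$ mixtures are reviewed in Shapiro (1988). The closest result to ours is that of Dovonon and Renault (2013), who obtain an equal mixture of two $\chi^2$ laws for an overidentification test with a zero Jacobian. There the estimator is slow, and the standard GMM bootstrap fails [Dovonon and Gonçalves (2017)]. Here the cone is produced by the tails, the estimator is fast, and the residual bootstrap works.

Throughout, a prime denotes a transpose, a dot denotes a derivative, and $|\cdot|$ is the Euclidean norm. The even and odd parts of a function $f$ are $f_e$ and $f_o$.

Section 2 describes the model and the test. Section 3 gives the asymptotic properties, Section 4 treats the bootstrap, and Section 5 contains examples. Section 6 concludes. The technical lemmas are in Appendix A and the proofs of the propositions are in Appendix B.

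## 2 GCov Specification Test for Heavy-Tailed Models

### 2.1 The Semi-Parametric Model

Let $(y_t)$ be the strictly stationary solution, at $\theta=\theta_0$, of the MAR($r,s$) model

$$\Phi_\theta(L)\Psi_\theta(L^{-1})y_t=u_t,\qquad \Phi_\theta(z)=1-\sum_{j=1}^r\phi_jz^j,\quad \Psi_\theta(z)=1-\sum_{j=1}^s\psi_jz^j. \tag{2.1}$$

The errors are i.i.d. with law $F$. The parameter $\theta=(\phi',\psi')'$ has dimension $p=r+s\ge1$ and lies in a compact set $\Theta$. The true value $\theta_0$ is interior, and its two polynomials have no root in the closed unit disc. The transformations are collected in $a:\mathbb R\to\mathbb R^K$.

**Assumption 1:** For some $\alpha\in(0,2)$, $E|u_t|^q<\infty$ for all $0<q<\alpha$.

**Assumption 2:** The derivative $\dot a$ is Lipschitz. For some $\gamma\in[0,\alpha/2)$ and every $\beta>\gamma$, $|\dot a(x)|\le C_\beta(1+|x|)^{\beta-1}$. The variance matrix of $a(u_t)$ is nonsingular.

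With $\gamma=0$, this covers the logistic function, $\log(1+u^2)$, the damped powers $u^j\exp(-t|u|)$ for $j\ge1$, and $|u|^j\exp(-t|u|)$ for $j\geq2$. It also covers $(1+u^2)^{\gamma/2}$. The bound $\gamma<\alpha/2$ gives the transformed errors a finite variance. We put

$$\kappa=\min(1,\alpha-\gamma),\qquad\text{so that}\quad \gamma<\alpha/2<\kappa .$$

### 2.2 The Test Statistic

Suppose the residuals $u_t(\theta)=\Phi_\theta(L)\Psi_\theta(L^{-1})y_t$ are available for $1-H\le t\le T$. Let $\hat\Gamma(h;\theta)$ be the sample covariance matrix of the pairs $a(u_t(\theta))$, $a(u_{t-h}(\theta))$, $t=1,\dots,T$. The statistic is

$$\hat\xi_T=\min_{\theta\in\Theta}\;T\sum_{h=1}^H \mathrm{Tr}\big[\hat\Gamma(h;\theta)\hat\Gamma(0;\theta)^{-1}\hat\Gamma(h;\theta)'\hat\Gamma(0;\theta)^{-1}\big], \tag{2.2}$$

and the GCov estimator $\hat\theta_T$ is a minimizer. The objective is $+\infty$ where $\hat\Gamma(0;\theta)$ is singular. It is invariant under invertible affine changes of $a$, so we take $Ea(u_t)=0$ and $Va(u_t)=Id$.

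We write $d=K^2H$, assume $d>p$, and let $Z\sim N(0,Id_d)$. The vector $m(\delta)\in\mathbb R^d$ stacks the theoretical autocovariances of $a(u_t(\theta_0+\delta))$ at lags $1,\dots,H$. More generally, $m(\delta;\vartheta,G)$ is this vector when the true parameter is $\vartheta$, the errors have law $G$, and the residuals are evaluated at $\vartheta+\delta$.

## 3 Asymptotic Properties of the Test

### 3.1 The Autocovariances Near the True Value

Define linear forms $c_j(v)$, $j\ne0$, on $\mathbb R^p$ by

$$\sum_{j\ge1}c_j(v)z^j=-\frac{v_1z+\dots+v_rz^r}{\Phi_{\theta_0}(z)},\qquad \sum_{j\ge1}c_{-j}(v)z^j=-\frac{v_{r+1}z+\dots+v_pz^s}{\Psi_{\theta_0}(z)},$$

and let $g(y)=E[a(u+y)-a(u)]$.

Suppose the parameter is off by $v/x$, with $x$ large. A shock of size $xz$ then shifts the residual $j$ periods later by about $c_j(v)z$, and the mean of its transformation by $g(c_j(v)z)$. When the tails are heavy enough, these isolated shocks dominate the autocovariances, in the spirit of Davis and Resnick (1985).

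We say that the *tails are regular* if two conditions hold:

- $\bar F(x)=P(|u|>x)$ is regularly varying with index $-\alpha$, and $P(\pm u>x)/\bar F(x)\to\nu_\pm$.
- $a(\pm x)/A(x)\to\ell_\pm$, where $A$ is positive, continuous and regularly varying with index $\gamma$, and either $A\equiv1$ or $A\to\infty$.

We then put $\nu(dz)=\alpha(\nu_+1_{z>0}+\nu_-1_{z<0})|z|^{-1-\alpha}dz$.

**Assumption 3:** One of the following cases holds. Each defines a scale $\rho(x)$ and a $K\times K$ matrix $B(y)$.

(a) The tails are regular and $\alpha<1+\gamma$. Then $\rho=\bar FA$ and
$$B(y)=\int g(yz)\,\ell_{\mathrm{sign}(z)}'\,|z|^\gamma\,\nu(dz).$$

(b) The tails are regular, $\alpha=1$, $\gamma=0$, $F$ is symmetric, $x\bar F(x)\to c_F\in(0,\infty)$, and $E|u\,a_o(u)|<\infty$. This forces $\ell_+=\ell_-=\ell$. Then $\rho=\bar FA$ and
$$B(y)=|y|\Big(\int g_e\,d\nu\Big)\ell'+1_{\{A\equiv1\}}\frac{y}{c_F}\,E[\dot a(u)]\,E[u\,a_o(u)]'.$$

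(c) $\alpha>1+\gamma$. Then $\rho(x)=1/x$ and $B(y)=y\,E[\dot a(u)]\,E[u\,a(u)]'$.

In all cases $\rho$ is regularly varying with index $-\kappa$. Let $M(v)\in\mathbb R^d$ stack the matrices

$$M_h(v)=B(c_h(v))+B(c_{-h}(v))'+\sum_{j\ne0,h}\int g(c_j(v)z)\,g(c_{j-h}(v)z)'\,\nu(dz), \tag{3.1}$$

where the sum is omitted in case (c) and whenever $A\to\infty$.

**Proposition 1:** Under Assumptions 1–3, if $x\to\infty$, $v_x\to v$ and $\vartheta_x\to\theta_0$, then
$$m(v_x/x;\vartheta_x,F)/\rho(x)\to M(v).$$
The map $M$ is continuous and $M(tv)=t^\kappa M(v)$ for $t>0$. The cone $\mathcal C=M(\mathbb R^p)$ has Lebesgue measure zero.

*Proof:* See Appendix B.1.

**Assumption 4:** $m(\delta)\ne0$ for all nonzero $\delta\in\Theta-\theta_0$, and $M(v)\ne0$ for all $v\ne0$.

The first part is the usual identification condition. The second replaces the rank condition on the Jacobian. It makes $\mathcal C$ closed, and by Proposition 1 it implies the first part when $\Theta$ is small enough.

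**Remark 1:** The second part is easy to verify in cases (a) and (b). Suppose that $H\ge\max(r,s)$ and that $F$ has a symmetric density, strictly decreasing on $(0,\infty)$. Suppose also that some combination $n'a$ is even and strictly increasing on $(0,\infty)$, with $n'\ell_+>0$. For $y\neq0$,
$$n'g(y)=\int_0^\infty[P(|u|\le t)-P(|u+y|\le t)]\,d(n'a)(t)>0 .$$
So $n'M_h(v)n$ is a sum of nonnegative terms, and it is positive if $c_h(v)$ or $c_{-h}(v)$ is nonzero. For $v\ne0$ this happens at some $h\le\max(r,s)$.

### 3.2 Null Hypothesis and Asymptotic Size

Choose $b_T\to\infty$ with $\sqrt T\rho(b_T)\to1$. Then $b_T=T^{1/(2\kappa)+o(1)}$.

**Proposition 2:** Under Assumptions 1–4,
$$\hat\xi_T\xrightarrow{d}\mathrm{dist}^2(Z,\mathcal C),$$
and $b_T(\hat\theta_T-\theta_0)$ is $O_p(1)$ but not $o_p(1)$.

*Proof:* See Appendix B.3.

In case (c), $\mathcal C$ is a linear space of dimension $p$, and the limit is $\chi^2(d-p)$. The next two corollaries describe what happens in the other cases.

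**Corollary 1:** Let $p=1$, and let $\omega\in[0,\pi]$ be the angle between $M(1)$ and $M(-1)$.

i) If $\omega=\pi$, the limit is $\chi^2(d-1)$. If $\omega<\pi$, the asymptotic size of the $\chi^2(d-1)$ test exceeds every nominal level in $(0,1)$.

ii) In case (a), if $\nu_+=\nu_-$ and $\ell_+=\ell_-$, then $\omega=0$ and the limit is the mixture $\frac12\chi^2(d-1)+\frac12\chi^2(d)$.

*Proof:* The cone consists of two half-lines. Project $Z$ on a plane containing them. Let $R$ be the length of the projection and $\Delta$ its angle to the nearer half-line. Then
$$\mathrm{dist}^2(Z,\mathcal C)=X+R^2\sin^2\min(\Delta,\pi/2),$$
where $X\sim\chi^2(d-2)$, $R^2\sim\chi^2(2)$ and $\Delta$ are independent. For $0\le t\le\pi/2$,
$$P(\Delta\le t)=\frac{2t+\min(2t,\omega)}{2\pi}.$$
Hence the probability of exceeding any positive value is strictly decreasing in $\omega$. At $\omega=\pi$ the cone is a line, which proves i). For ii), the substitution $z\mapsto-z$ in (3.1) gives $M(-v)=M(v)$, so the cone is a single half-line. QED

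**Corollary 2:** In case (a) or (b), suppose that $A\to\infty$, $\nu_+=\nu_-$ and $\ell_+=\ell_-=\ell$.

i) For a purely causal or purely noncausal model with $H=p$, the limit is the mixture
$$\sum_{j=0}^p2^{-p}\binom pj\chi^2(d-j).$$
For fixed $K\geq2$, the asymptotic size of the $\chi^2(d-p)$ test tends to one as $p$ increases.

ii) For the MAR(1,1) model there is an angle $\omega\le\pi/2$ such that the limit is the mixture
$$\Big(\frac12-\frac\omega{2\pi}\Big)\chi^2(d)+\frac12\chi^2(d-1)+\frac\omega{2\pi}\chi^2(d-2).$$
The usual distribution $\chi^2(d-2)$ thus has weight at most $1/4$.

*Proof:* With $\bar g=\int g_e(z)|z|^\gamma\nu(dz)$, formula (3.1) becomes
$$M_h(v)=|c_h(v)|^\kappa\,\bar g\ell'+|c_{-h}(v)|^\kappa\,\ell\bar g'.$$
In i), the $p$ nonzero linear forms are independent and occupy different lags. So $\mathcal C$ is a $p$-dimensional orthant, and the binomial mixture follows by conditioning on the signs of the corresponding coordinates of $Z$. Its mean exceeds $d-p$ by $p/2$, while its standard deviation and that of $\chi^2(d-p)$ are $O(\sqrt p)$.

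In ii), $M(v)=|v_1|^\kappa M(1,0)+|v_2|^\kappa M(0,1)$. The two generators have inner product $(\bar g'\ell)^2\sum_h|\phi\psi|^{\kappa(h-1)}\ge0$. So $\mathcal C$ is a planar wedge of angle $\omega\le\pi/2$. The three weights are the probabilities that $Z$ projects on its vertex, on an edge and on its interior. QED

### 3.3 The Two Speeds of the Estimator

Let $w_0=P[Z'M(v)>0\text{ for all }v\ne0]$. This equals $(\pi-\omega)/(2\pi)$ in Corollary 1 and Corollary 2 ii), and $2^{-p}$ in Corollary 2 i).

**Proposition 3:** Under Assumptions 1–4, in cases (a) and (b),
$$P\big(|\hat\theta_T-\theta_0|\le T^{-n}\big)\to w_0\qquad\text{for every } n\in\Big(\frac1{2\kappa},\frac1\alpha\Big).$$

*Proof:* See Appendix B.4.

Thus, with limiting probability $w_0$, the estimator is faster than $b_T$ and attains the exponent $1/\alpha$. This is the exponent of the maximum likelihood estimator under stable errors [Andrews, Calder and Davis (2009)].

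### 3.4 Local Alternatives and Local Power

To test for omitted leads or lags, embed the null model in (2.1). The minimum in (2.2) is then taken over $\Theta\cap(\theta_0+\mathcal V)$, where $\mathcal V$ is a linear subspace.

**Proposition 4:** Let Assumptions 1–4 hold, and let the data be generated with parameter $\vartheta_T\to\theta_0$ and error law $F$.

i) If $b_T(\vartheta_T-\theta_0)\to\mu$, then $\hat\xi_T\xrightarrow{d}\min_{v\in\mathcal V}|Z+M(v-\mu)|^2$.

ii) If $b_T\,\mathrm{dist}(\vartheta_T,\theta_0+\mathcal V)\to\infty$, then $\hat\xi_T\to\infty$ in probability.

*Proof:* See Appendix B.3.

In case (a), the customary alternatives at distance $1/\sqrt T$ are therefore detected with probability tending to one.

## 4 Bootstrap-Adjusted Test

In general the cone depends on $\theta_0$ and $F$, and the user does not know which case of Assumption 3 applies. We consider the residual bootstrap of Jasiak and Manafi Neyazi (2023), in its stationary version:

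1. Draw i.i.d. errors $u_t^*$ from the empirical law $\hat F$ of the residuals $u_t(\hat\theta_T)$, $t=1,\dots,T$.
2. Form the stationary solution of (2.1) with parameter $\hat\theta_T$ and these errors.
3. Recompute (2.2), including the minimization, to obtain $\hat\xi_T^*$.

Its validity needs neither regular variation nor a limiting cone. The following condition suffices.

**Assumption 4′:** For every $k'>\kappa$ there is $c>0$ such that $|m(\delta)|\ge c|\delta|^{k'}$ on $\Theta-\theta_0$.

Appendix B.3 shows that this follows from Assumptions 1–4.

**Proposition 5:** Let $P^*$ denote probability conditional on the data.

i) Under Assumptions 1, 2 and 4′, for every $x_0>0$,
$$\sup_{x\ge x_0}\big|P^*(\hat\xi^*_T\le x)-P(\hat\xi_T\le x)\big|\xrightarrow{p}0 .$$

ii) Under Assumptions 1–4, the convergence is uniform over all $x$, and the asymptotic size of the bootstrap test equals its nominal level.

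*Proof:* See Appendix B.5.

This contrasts with the failure of the bootstrap for the mean under infinite variance [Athreya (1987)], and it has two causes. First, the resampled errors are i.i.d., so $\hat\theta_T$ solves the bootstrap moment conditions exactly and no recentering is needed. Second, the cone is determined by shocks of size $b_T$ rather than by the few largest ones. In cases (a) and (b) the sample contains about $T\bar F(b_T)=T^{1-\alpha/(2\kappa)+o(1)}$ such shocks, and this exponent is positive because $\gamma<\alpha/2$.

## 5 Examples

**Example 1: Noncausal Cauchy AR(1).** Let $y_t=\psi y_{t+1}+u_t$ with $0\le\psi<1$ and standard Cauchy errors. Use the bounded scale and location scores
$$a(u)=\sqrt2\,\Big(\frac{1-u^2}{1+u^2},\ \frac{2u}{1+u^2}\Big)'.$$
This is case (b), with $b_T=2\sqrt T/\pi$. Residue calculations give $g(y)=\sqrt2(-y^2,2y)'/(4+y^2)$ and
$$B(y)=\frac\pi2\,\mathrm{diag}(|y|,y),\qquad \int g(xz)g(yz)'\nu(dz)=\frac\pi2\,\frac{\mathrm{diag}(|xy|,xy)}{|x|+|y|}.$$
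Since $c_{-j}(v)=-v\psi^{j-1}$,
$$M_h(v)=\frac\pi2\,\mathrm{diag}\big(|v|(\psi^{h-1}+e_h),\ |v|e_h-v\psi^{h-1}\big),\qquad e_h=\frac{\psi^h}{(1-\psi)(1+\psi^h)}.$$
Hence $M(1)'M(-1)=\frac{\pi^2}2\sum_he_h(\psi^{h-1}+e_h)\ge0$, and $\omega\le\pi/2$.

On any $\Theta$ that identifies $\psi$, the estimator is $\sqrt T$-consistent and the transformed errors have all moments. Even so, the $\chi^2(4H-1)$ test over-rejects for every $H$. With limiting probability at least $1/4$, the estimation error is below $T^{-n}$, for any given $n<1$.

**Example 2: Student errors.** Let the errors be Student with $\alpha$ degrees of freedom, and let $2\gamma<\alpha<1+\gamma$. Use $1/(1+u^2)$ and $(1+u^2)^{\gamma/2}$, the latter replaced by $\log(1+u^2)$ when $\gamma=0$. Remark 1 and Corollary 2 apply. So the $\chi^2$ limit can fail at every admissible pair $(\alpha,\gamma)$ below the threshold, and such pairs exist for every $\alpha<2$. For instance, square-root growth with $1<\alpha<3/2$ gives $b_T\asymp T^{1/(2\alpha-1)}$.

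With $K=2$ and $H=p$, the mixture in Corollary 2 i) gives a nominal 5% test the following approximate asymptotic sizes.

| $p$ | 1 | 2 | 4 | $\to\infty$ |
|---|---|---|---|---|
| Size | 7.4% | 8.6% | 10.4% | $\to$ 100% |

## 6 Conclusion

Transforming the residuals of a heavy-tailed model does not by itself justify the GCov degrees of freedom. The usual count is correct when $\alpha>1+\gamma$. Below this threshold, and with Cauchy errors, the limit is the squared distance to the cone generated by (3.1). The residual bootstrap is valid in all these cases, so it is needed for first-order validity and not only as a finite-sample adjustment.

Two limitations remain. Transformations that are not smooth at zero, such as $\log|u|$ and $\sqrt{|u|}$, are covered only in smoothed form. On the boundary $\alpha=1+\gamma$ we have computed the limit only in case (b), although Proposition 5 i) has no such restriction.

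## References

Andrews, B., Calder, M. and R. Davis (2009): "Maximum Likelihood Estimation for α-Stable Autoregressive Processes", Annals of Statistics, 37, 1946-1982.

Athreya, K. (1987): "Bootstrap of the Mean in the Infinite Variance Case", Annals of Statistics, 15, 724-731.

Bingham, N., Goldie, C. and J. Teugels (1987): "Regular Variation", Cambridge University Press.

Box, G. and D. Pierce (1970): "Distribution of Residual Autocorrelations in Autoregressive-Integrated Moving Average Time Series Models", JASA, 65, 1509-1526.

Chernoff, H. (1954): "On the Distribution of the Likelihood Ratio", Annals of Mathematical Statistics, 25, 573-578.

Cui, Y., Wu, R. and T. Fisher (2012): "Diagnostic Tests for Non-causal Time Series with Infinite Variance", arXiv:1209.4013.

Davis, R., Matsui, M., Mikosch, T. and P. Wan (2018): "Applications of Distance Correlation to Time Series", Bernoulli, 24, 3087-3116.

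Davis, R. and S. Resnick (1985): "Limit Theory for Moving Averages of Random Variables with Regularly Varying Tail Probabilities", Annals of Probability, 13, 179-195.

Dovonon, P. and S. Gonçalves (2017): "Bootstrapping the GMM Overidentification Test Under First-Order Underidentification", Journal of Econometrics, 201, 43-71.

Dovonon, P. and E. Renault (2013): "Testing for Common Conditionally Heteroskedastic Factors", Econometrica, 81, 2561-2586.

Efron, B. and C. Stein (1981): "The Jackknife Estimate of Variance", Annals of Statistics, 9, 586-596.

Fournier, N. and A. Guillin (2015): "On the Rate of Convergence in Wasserstein Distance of the Empirical Measure", Probability Theory and Related Fields, 162, 707-738.

Giancaterini, F., Hecq, A., Jasiak, J. and A. Manafi Neyazi (2025): "Regularized Generalized Covariance (RGCov) Estimator", arXiv:2504.18678.

Gourieroux, C. and J. Jasiak (2023): "Generalized Covariance Estimator", Journal of Business and Economic Statistics, 41, 1315-1327.

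Gourieroux, C. and J.M. Zakoian (2017): "Local Explosion Modelling by Non-causal Process", Journal of the Royal Statistical Society B, 79, 737-756.

Hill, J. and E. Renault (2010): "Generalized Method of Moments with Tail Trimming", working paper, University of North Carolina.

Jasiak, J. and A. Manafi Neyazi (2023): "GCov-Based Portmanteau Test", arXiv:2312.05373.

Jasiak, J. and A. Manafi Neyazi (2026): "Generalized Covariance Online Estimator and Sample Split Inference", arXiv:2612.10038.

Manafi Neyazi, A. (2025): "Generalized Covariance Estimator under Misspecification", arXiv:2509.13492.

Shapiro, A. (1988): "Towards a Unified Theory of Inequality Constrained Testing in Multivariate Analysis", International Statistical Review, 56, 49-62.

van der Vaart, A. (1998): "Asymptotic Statistics", Cambridge University Press.

## Appendix A: Uniform Expansions

This Appendix uses only Assumptions 1 and 2.

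### A.1 Constants and Elementary Bounds

Fix $\alpha_1\in(\alpha,2\kappa)$. For $k<\kappa$ put $e=(\kappa-k)/\alpha_1$ and $e^*=e(1-2e/k)$. Take $k$ so close to $\kappa$ that
$$k>\max(\gamma,2\kappa/3),\qquad e\le k/8,\qquad e^*>(\kappa-k)/(2\kappa).$$
Since $k+\gamma\le\alpha-(\kappa-k)<\alpha(1-e)$, we can choose $\beta\in(\gamma,k)$, $k_1\in(k,\kappa)$ and $q<\alpha$ with $k_1+\beta<q(1-e)$. In particular $2\beta<q$.

Finally, take $k'\in(\kappa,3k/2)$ so close to $\kappa$ that $(1-k/k')/2<e^*$. Young's inequality gives, uniformly in $\delta$,
$$T^{-e}|\delta|^k\le T^{-e^*}|\delta|^k=o(1)\,\big(|\delta|^{k'}+T^{-1/2}\big). \tag{A.1}$$

Let $\mathcal N$ be a small closed ball around $\theta_0$. Let $\mathcal G$ be the set of laws with $\int|u|^qdG\le C_0$, where $C_0$ is any constant large enough that $F\in\mathcal G$. The vector $\delta$ ranges over a fixed ball containing $\Theta-\mathcal N$. All bounds below are uniform in $\delta$, $\vartheta\in\mathcal N$ and $G\in\mathcal G$.

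Under $(\vartheta,G)$,
$$u_t(\vartheta+\delta)=u_t+\sum_{j\in\mathbb Z}\eta_ju_{t-j},$$
where the $\eta_j=\eta_j(\delta;\vartheta)$ are the Laurent coefficients of $\Phi_{\vartheta+\delta}(z)\Psi_{\vartheta+\delta}(1/z)/[\Phi_\vartheta(z)\Psi_\vartheta(1/z)]-1$. They vanish at $\delta=0$. By Cauchy's estimates on an annulus, they and their first two derivatives in $(\delta,\vartheta)$ are bounded by $C\lambda^{|j|}$ for some $\lambda<1$. Hence
$$|\eta_j|\le C|\delta|\lambda^{|j|},\qquad|\eta_j(\delta;\vartheta)-\eta_j(\delta;\theta_0)|\le C|\delta||\vartheta-\theta_0|\lambda^{|j|}. \tag{A.2}$$
For $j\neq0$, the differential of $\eta_j$ in $\delta$ at $(0,\theta_0)$ is $c_j$. The variable $W_t=1+\sum_j\lambda^{|j|/2}|u_{t-j}|$ satisfies $EW_t^q\le C$.

Let $w(y)=\min(|y|,|y|^\beta)$. This function is subadditive, and $w(y)\le|y|^b$ for all $b\in[\beta,1]$. Integrating the bound on $\dot a$ gives
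$$|a(x+y)-a(x)|\le Cw(y),\qquad|a(x)-a(y)|\le C|x-y|(1+|x|+|y|)^{\beta-1}. \tag{A.3}$$
Moreover,
$$|a(x+y+z)-a(x+y)-a(x+z)+a(x)|\le Cw(y)w(z). \tag{A.4}$$
This follows from the Lipschitz property of $\dot a$ when $|y|,|z|\le1$, and from (A.3) otherwise. Since $k+\beta<q$, for bounded $y$ we also have
$$E[w(yu)(1+|u|)^\beta]+E[w(yu)^2]\le C|y|^k. \tag{A.5}$$

Finally, $m(\delta;\vartheta,G)$ is jointly continuous when $\mathcal G$ carries the weak topology. Indeed, weakly convergent laws in $\mathcal G$ can be coupled so that $E|U-U'|^{2\beta}\to0$. Then (A.3) and Minkowski's inequality give $L^2$ convergence of the transformed residuals.

### A.2 The Sample Autocovariances

Let $\hat m(\delta)$ stack $\hat\Gamma(h;\vartheta+\delta)$, $h=1,\dots,H$, and put $Z_T=\sqrt T\hat m(0)$.

**Lemma 1:** Uniformly in $\delta$,
$$\hat m(\delta)=\hat m(0)+m(\delta;\vartheta,G)+O_p(T^{-e})|\delta|^k,\qquad \hat\Gamma(0;\vartheta+\delta)=\hat\Gamma(0;\vartheta)+O_p(1)|\delta|^k .$$
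If $G=G_T\to F$ weakly in $\mathcal G$, then $Z_T\xrightarrow{d}Z$ and $\hat\Gamma(0;\vartheta)\xrightarrow{p}Id$.

*Proof:* Fix $k_2\in(k,k_1)$. Let $\varphi_1,\dots,\varphi_N$ be i.i.d. random functions with $\varphi_i(0)=0$ and $|\varphi_i(\delta)-\varphi_i(\delta')|\le V_i|\delta-\delta'|^{k_2}$. Put
$$R_N(\varepsilon)=E\sup_{|\delta|\le\varepsilon}\Big|\sum_{i=1}^N[\varphi_i(\delta)-E\varphi_i(\delta)]\Big| .$$
The bracketing maximal inequality gives $R_N(\varepsilon)\le C\varepsilon^{k_2}(N\,EV^2)^{1/2}$ [van der Vaart (1998), Corollary 19.35, with brackets as in Example 19.7]. Apply it to $\varphi_i1_{\{V_i\le b\}}$ with $b=N^{1-e}\|V\|_{1/(1-e)}$, and bound the remaining part by $2N\varepsilon^{k_2}E[V1_{\{V>b\}}]$. This yields
$$R_N(\varepsilon)\le C\varepsilon^{k_2}N^{1-e}\|V\|_{1/(1-e)}. \tag{A.6}$$

Let $f_t(\delta)$ be an entry of $a(u_t(\vartheta+\delta))$ or of $a(u_t(\vartheta+\delta))a(u_{t-h}(\vartheta+\delta))'$, with $0\le h\le H$. Let $f_t^{(n)}$ be the same function with the filter $\eta$ truncated to $|j|\le n$, and put $f_t^{(-1)}=f_t(0)$. By (A.3), including for $n=\infty$,
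$$|f_t^{(n)}(\delta)-f_t^{(n)}(\delta')|\le C|\delta-\delta'|^{k_1}W_t^{k_1+\beta}.$$
This already proves the bound on $\hat\Gamma(0;\cdot)$.

The increment $\Delta_t^{(n)}=f_t^{(n)}-f_t^{(n-1)}$ vanishes at $\delta=0$ and is bounded by $C\lambda^{nk_1/2}W_t^{k_1+\beta}$. Interpolating between the two bounds, its $k_2$-Hölder constant is at most $C\lambda^{n(k_1-k_2)/2}W_t^{k_1+\beta}$.

The sequence $(\Delta_t^{(n)})_t$ splits into $2n+H+1$ i.i.d. subsequences. Apply (A.6) to each of them and sum over $n$, using $k_1+\beta<q(1-e)$. We obtain
$$E\sup_{|\delta|\le\varepsilon}\Big|\frac1T\sum_t\{f_t(\delta)-f_t(0)-E[f_t(\delta)-f_t(0)]\}\Big|\le CT^{-e}\varepsilon^{k_2}.$$
Dividing by $\varepsilon^k$ and summing over dyadic $\varepsilon$ shows that this average is $O_p(T^{-e})|\delta|^k$ uniformly. The products of sample means obey the same bound, because the centered means at $\delta=0$ are $O_p(T^{-1/2})$ and $E|f_t(\delta)-f_t(0)|\le C|\delta|^k$.

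At $\delta=0$, the lagged products of the centered $a(u_t)$ are $H$-dependent martingale differences. Their covariance matrix tends to $Id_d$, and their moments of order $q/\beta>2$ are bounded. The last two claims follow from the central limit theorem and the law of large numbers for triangular arrays. QED

### A.3 Reduction to a Single Shock

Put $g_G(y)=E_G[a(u+y)-a(u)]$, $g_0=a-E_Ga$, and $g_j(u)=g_G(\eta_ju)$ for $j\ne0$. Let $\Lambda(\eta;G)$ stack the matrices
$$\Lambda_h(\eta;G)=\sum_{j\in\mathbb Z}E_G[g_j(u)g_{j-h}(u)'] .$$

**Lemma 2:** $|m(\delta;\vartheta,G)-\Lambda(\eta(\delta;\vartheta);G)|\le C|\delta|^{3k/2}$.

*Proof:* Write $\varepsilon=|\delta|$, $\varepsilon_j=\varepsilon\lambda^{|j|}$ and $\zeta_j(u)=w(\varepsilon_ju)+\varepsilon_j^k$. By (A.5),
$$E[\zeta_j(u)(1+|u|)^\beta]+E\zeta_j^2\le C\varepsilon_j^k. \tag{A.7}$$
Let $X=a(u_t(\vartheta+\delta))$ and $Y=a(u_{t-h}(\vartheta+\delta))$. Let $E_i$ integrate out $u_i$, and put $Q_i=Id-E_i$.

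We use the orthogonal Hoeffding decomposition $X=\sum_IX_I$ over finite sets of dates, where $X_I=\prod_{i\in I}Q_i\,E[X\mid u_i,\,i\in I]$ [Efron and Stein (1981)]. It gives $\mathrm{Cov}(X,Y)=\sum_{I\ne\emptyset}E[X_IY_I']$, and $Q_i$ retains exactly the terms with $i\in I$. For distinct $i,i'\ne t$, (A.3) and (A.4) give
$$|Q_iX|\le C\zeta_{t-i}(u_i),\qquad|Q_iQ_{i'}X|\le C\zeta_{t-i}(u_i)\zeta_{t-i'}(u_{i'}).$$
The same bounds hold for $Y$ with $t-h$ in place of $t$. We consider three types of sets.

*i) Sets with $|I|\ge2$ and $I\ne\{t,t-h\}$.* Such a set contains two dates other than $t$, or two dates other than $t-h$. By the Cauchy–Schwarz inequality, the sets of the first kind contribute at most
$$\Big(\sum_{i\ne i';\ i,i'\ne t}E|Q_iQ_{i'}X|^2\Big)^{1/2}\Big(\sum_{i\ne t-h}E|Q_iY|^2\Big)^{1/2}\le C\varepsilon^{k}\varepsilon^{k/2}.$$
The second kind is symmetric.

*ii) The set $I=\{t,t-h\}$.* Here $|X_I|\le C\zeta_h(u_{t-h})$ and $|Y_I|\le C\zeta_{-h}(u_t)$. These two bounds are independent, so the contribution is $O(\varepsilon^{2k})$.

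*iii) Singletons.* For $j\ne0$ and $R=\sum_{i\ne j}\eta_iu_{t-i}$,
$$E[X\mid u_{t-j}=u]=\text{constant}+E[a(u_t+R+\eta_ju)-a(u_t+R)].$$
By (A.4), the last expectation differs from $g_j(u)$ by at most $Cw(\eta_ju)Ew(R)\le C\varepsilon^kw(\eta_ju)$. Hence
$$|X_{\{t-j\}}-g_j+Eg_j|\le C\varepsilon^k\zeta_j .$$
For $j=0$, apply the first bound in (A.3) to the other shocks and the second to $a((1+\eta_0)u)-a(u)$. This gives
$$|X_{\{t\}}-g_0|\le C\varepsilon^k(1+|u_t|)^\beta .$$
The same holds for $Y$. Also $Eg_0=0$ and $|Eg_j|\le C\varepsilon_j^k$. By (A.7), the singletons contribute $\Lambda_h+O(\varepsilon^{2k})$. QED

### A.4 Stability of the Single-Shock Term

Put $\tau=(k+\beta)/2\in(\beta,k)$ and $S=1+|U|+|U'|$. Define
$$D(G,G')=\inf E\big[|U-U'|^\tau S^\tau\big],$$
where the infimum is over couplings $U\sim G$, $U'\sim G'$. Let $F_T$ be the empirical law of $T$ independent draws from $F$.

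**Lemma 3:** Let $|\eta_j|,|\tilde\eta_j|\le C\varepsilon\lambda^{|j|}$ with $\varepsilon$ bounded, and let $G,G'\in\mathcal G$.

i) If $|\eta_j-\tilde\eta_j|\le C\sigma\varepsilon\lambda^{|j|}$ with $\sigma\le1$, then $|\Lambda(\eta;G)-\Lambda(\tilde\eta;G)|\le C\varepsilon^k\sigma^{k/2}$.

ii) $|\Lambda(\eta;G)-\Lambda(\eta;G')|\le C\varepsilon^kD(G,G')$.

iii) $E\,D(F_T,F)\le CT^{-e^*}$.

*Proof:* i) We have $|g_G(x)-g_G(y)|\le Cw(x-y)$. Apply (A.5) to the terms $j=0,h$. For the other terms, apply the Cauchy–Schwarz inequality and then (A.5).

ii) Fix a coupling, with cost $D$. By (A.3), $|a(U)-a(U')|\le C|U-U'|^\tau S^{\beta-\tau}$, so $|E_Ga-E_{G'}a|\le CD$. By (A.4), $|g_G(y)-g_{G'}(y)|\le Cw(y)D$. By (A.5), changing the functions $g_j$ from $G$ to $G'$ therefore changes $\Lambda$ by at most $C\varepsilon^kD$.

It remains to change the law of integration. Let $\varepsilon_j=\varepsilon\lambda^{|j|}$. For $j=0,h$, the values of $g_jg_{j-h}'$ at $U$ and $U'$ differ by at most
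$$C\varepsilon^k\big(|U-U'|^kS^\beta+S^k|U-U'|^\tau S^{\beta-\tau}\big)\le C\varepsilon^k|U-U'|^\tau S^\tau .$$
For the other $j$ they differ by at most $C\varepsilon_j^{2\tau}|U-U'|^\tau S^\tau$, and $2\tau>k$. Taking expectations and summing over $j$ proves ii).

iii) We use dyadic shells, as in Fournier and Guillin (2015). Cut each shell $A_n=\{2^n\le1+|x|<2^{n+1}\}$ into $2N$ equal intervals $J$, where $N=\lceil T^{2e/k}\rceil$. Couple the two laws so that the mass $\min(F_T(J),F(J))$ stays within $J$. Then
$$D(F_T,F)\le CN^{-\tau}+C\sum_{n\ge0}2^{2\tau n}\sum_{J\subset A_n}|F_T(J)-F(J)| .$$
The expectation of the inner sum is at most
$$\min\{2F(A_n),(2NF(A_n)/T)^{1/2}\}\le CF(A_n)^{1-e}(N/T)^e .$$
Since $F(A_n)\le C2^{-nq}$ and $2\tau<q(1-e)$, the series converges. Finally, $N^{-\tau}\le T^{-e}$ and $(N/T)^e\le CT^{-e^*}$. QED

## Appendix B: Proofs of the Propositions

### B.1 Proof of Proposition 1

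As $3k/2>\kappa$, Lemma 2 allows us to replace $m$ by $\Lambda$. Write $\eta_j=y_j/x$. Then $y_j\to c_j(v)$ for $j\neq 0$, $|y_j|\le C\lambda^{|j|}$, and
$$\Lambda_h=E[g(y_hu/x)a(u)']+E[a(u)g(y_{-h}u/x)']+\sum_{j\ne0,h}E[g(y_ju/x)g(y_{j-h}u/x)'].$$

*Case (c).* Here $E|u\,a(u)|<\infty$ and $g$ is Lipschitz, so $xE[g(y_hu/x)a(u)']\to B(c_h(v))$ by dominated convergence. The second term is treated in the same way. For $q'\in(\max(1,2\beta),\alpha)$ we have $w(y)^2\le|y|^{q'}$, so the sum is $O(x^{-q'})=o(1/x)$.

*Cases (a) and (b).* We use two facts on regular variation [Bingham, Goldie and Teugels (1987), Section 1.5], valid for each small $\iota>0$:

- By Potter's bound, if $R$ is regularly varying with index $b$ and is locally bounded away from $0$ and $\infty$, then $R(y)/R(x)\le C\max\{(y/x)^{b-\iota},(y/x)^{b+\iota}\}$ for $x,y\ge1$.
- By Karamata's theorem, $E\min(|u/x|^{\alpha-\iota},|u/x|^{\alpha+\iota})=O(\bar F(x))$.

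The measures $P(u/x\in\cdot)/\bar F(x)$ converge vaguely to $\nu$ on $\mathbb R\setminus\{0\}$. Together with Karamata's bound at $\iota/2$, this gives
$$E f_x(u/x)/\bar F(x)\to\int f\,d\nu \tag{B.1}$$
whenever $f$ is continuous, $f_x\to f$ locally uniformly away from zero, and $|f_x(z)|\le C\min(|z|^{\alpha-\iota},|z|^{\alpha+\iota})$.

In case (a), take $f_x(z)=g(y_hz)a(xz)'1_{\{|xz|\ge1\}}/A(x)$. By Potter's bound, $|f_x(z)|\le C\min(|z|^{1+\gamma-\iota},|z|^{\beta+\gamma+\iota})$. Since $\beta+\gamma<\alpha<1+\gamma$, (B.1) applies for small $\iota$ and gives the limit $B(c_h(v))$. The event $|u|<1$ contributes $O(1/x)=o(\rho(x))$.

In case (b), symmetry gives
$$E[g(y_hu/x)a(u)']=E[g_e(y_hu/x)a_e(u)']+E[g_o(y_hu/x)a_o(u)'].$$
As $g_e(z)=O(z^2)$, the argument just given applies to the even part. By dominated convergence, $x$ times the odd part tends to $c_h(v)E[\dot a(u)]E[u\,a_o(u)]'$. Also $x\rho(x)$ tends to $c_F$ if $A\equiv1$, and to infinity otherwise. This again gives $B(c_h(v))$.

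In both cases, (B.1) applies to each term of the sum over $j\ne0,h$. The $j$-th term is $O(\bar F(x\lambda^{-|j|}))=O(\lambda^{\alpha|j|/2}\bar F(x))$, so limit and sum can be exchanged. The sum is negligible if $A\to\infty$. This proves the convergence. Since it holds for every $v_x\to v$, the limit is continuous. Homogeneity follows by a change of variable.

*The cone is null.* Put $\varsigma(y)=\mathrm{sign}(y)|y|^{\alpha/2}$. We claim that, on the unit ball,
$$|M(v)-M(\tilde v)|\le C\sum_{j\neq0}|\varsigma(c_j(v))-\varsigma(c_j(\tilde v))|. \tag{B.2}$$
For the terms in $B$ this holds because $B(y)=|y|^\kappa B(\mathrm{sign}\,y)$ and $\kappa>\alpha/2$. When the sum in (3.1) is present, $g$ is bounded and Lipschitz, so $|g(\tilde yz)|\le C|z|^{\alpha/2}$ for bounded $\tilde y$. Therefore
$$\Big|\partial_y\int g(yz)g(\tilde yz)'\nu(dz)\Big|\le C|y|^{\alpha/2-1}\int|\dot g(z)||z|^{-\alpha/2}dz .$$
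By the rearrangement inequality, the last integral is at most $C\int(1+|z|)^{\beta-1}|z|^{-\alpha/2}dz$, which is finite because $\beta<\alpha/2$. The other argument is symmetric, and (B.2) follows.

For small $\sigma$, take $N=\lceil C\log(1/\sigma)\rceil$ so that the terms $|j|>N$ in (B.2) total at most $\sigma$. The $O(N^2/\sigma)$ hyperplanes $\varsigma(c_j(v))=i\sigma/N$, with $|j|\le N$ and $i\in\mathbb Z$, that meet the ball cut it into $O((N^2/\sigma)^p)$ faces. On each face $M$ varies by $O(\sigma)$. The image of the ball thus has measure $O(N^{2p}\sigma^{d-p})$, which tends to zero. Homogeneity completes the proof. QED

### B.2 The Statistic as a Distance

Let the data be generated with $\vartheta_T\to\theta_0$ and $G_T\to F$ in $\mathcal G$. Let $\delta=\theta-\vartheta_T$ range over the feasible values, and let $\hat\delta$ be the minimizer.

**Lemma 4:** Suppose that continuous functions $m_T$ satisfy $|m_T(\delta)|\ge c|\delta|^{k'}$ and, uniformly in $\delta$,
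$$\sqrt T\hat m(\delta)=Z_T+\sqrt Tm_T(\delta)+o_p\big(1+\sqrt T|m_T(\delta)|\big). \tag{B.3}$$
If $\min_\delta\sqrt T|m_T(\delta)|\to\infty$, then $\hat\xi_T\to\infty$ in probability. If this minimum is bounded, then $\sqrt T|m_T(\hat\delta)|=O_p(1)$, $\hat\delta=O_p(T^{-1/4})$, and
$$\hat\xi_T^{1/2}=\min_\delta|Z_T+\sqrt Tm_T(\delta)|+o_p(1).$$

*Proof:* The objective is $\mathcal Q(\delta)=T\hat m(\delta)'\hat\Omega(\delta)\hat m(\delta)$, where
$$\hat\Omega(\delta)=Id_H\otimes\hat\Gamma(0;\vartheta_T+\delta)^{-1}\otimes\hat\Gamma(0;\vartheta_T+\delta)^{-1}.$$
By Lemma 1, $\hat\Gamma(0;\cdot)=O_p(1)$ uniformly. With (B.3), this gives $\sqrt T|m_T(\delta)|\le O_p(1)(1+\mathcal Q(\delta)^{1/2})$, which proves the first claim.

On a set $\{\sqrt T|m_T(\delta)|\le C\}$ we have $\delta=O(T^{-1/4})$, because $k'<2$. There $\hat\Omega(\delta)=Id+o_p(1)$, and so $\mathcal Q(\delta)^{1/2}=|Z_T+\sqrt Tm_T(\delta)|+o_p(1)$ uniformly. For large $C$ this set is nonempty. It then contains the minimizers of both functions with probability as close to one as desired. QED

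### B.3 Proof of Propositions 2 and 4

Take $m_T=m(\cdot;\vartheta_T,F)$. By Proposition 1, Assumption 4 and compactness of the unit sphere,
$$|m_T(\delta)|\ge c\rho(1/|\delta|)$$
for small $\delta\ne0$ and large $T$. For the other feasible $\delta$, continuity bounds $|m_T(\delta)|$ away from zero. Hence $|m_T(\delta)|\ge c|\delta|^{k'}$ for any $k'>\kappa$, which in particular gives Assumption 4′.

Lemma 1 and (A.1) now give (B.3). By regular variation, the displayed bound shows that $\sqrt T|m_T(\delta)|$ can stay bounded only if $b_T|\delta|$ does. Lemma 4 then proves Proposition 4 ii).

For Proposition 4 i), the minimum in Lemma 4 can be restricted to bounded values of $b_T\delta$. On bounded sets, $\sqrt Tm_T(v/b_T)\to M(v)$ uniformly, and the limit follows.

Taking $\vartheta_T=\theta_0$ and $\mathcal V=\mathbb R^p$, and using the symmetry of $Z$, gives the limit in Proposition 2 and $b_T\hat\delta=O_p(1)$. If $b_T\hat\delta$ were $o_p(1)$, the limit would be $|Z|^2$. This is impossible, since $\mathrm{dist}(Z,\mathcal C)\le|Z|$, with strict inequality with probability at least $1/2$. QED

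### B.4 Proof of Proposition 3

In Appendix A.1, choose $\alpha_1\in(\alpha,1/n)$, and choose $k'$ so close to $\kappa$ that $e/(k'-k)>n$.

Let $\Pi(z)=\min_{|v|=1}z'M(v)$. If $\Pi(z)=0$ with minimizer $v$, then $\Pi(z-tM(v))<0$ for $t>0$. So $\{\Pi=0\}$ lies in the boundary of the convex set $\{\Pi\ge0\}$, and $P(\Pi(Z)=0)=0$. Fix $\iota>0$.

*On the event $\Pi(Z_T)>\iota$.* Expanding the quadratic form gives
$$Z_T'\hat\Omega(0)Z_T\ge\mathcal Q(\hat\delta)\ge Z_T'\hat\Omega(\hat\delta)Z_T+2\sqrt T\,Z_T'\hat\Omega(\hat\delta)[\hat m(\hat\delta)-\hat m(0)].$$
By Lemma 1, it follows that $Z_T'\hat\Omega(\hat\delta)m(\hat\delta)\le O_p(T^{-e})|\hat\delta|^k$. If $\hat\delta\ne0$, Proposition 1 bounds the left side below by $(\iota-o_p(1))\rho(1/|\hat\delta|)$. Hence $|\hat\delta|^{k'-k}=O_p(T^{-e})$, and $\hat\delta=o_p(T^{-n})$ on this event.

*On the event $\Pi(Z_T)<-\iota$.* Minimizing along one half-line of $\mathcal C$ and using Appendix B.3 gives
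$$\hat\xi_T\le|Z_T|^2-\iota^2/\max_{|v|=1}|M(v)|^2+o_p(1).$$
But $|\hat\delta|\le T^{-n}=o(1/b_T)$ implies $\hat\xi_T=|Z_T|^2+o_p(1)$. So the two events occur together with vanishing probability.

Letting $T\to\infty$ and then $\iota\to0$ gives the limit $P(\Pi(Z)>0)=w_0$. QED

### B.5 Proof of Proposition 5

Let $\mathcal S_T=\sqrt T\,m(\Theta-\theta_0)$. By Lemma 1, (A.1) and Assumption 4′, Lemma 4 applies to the original sample with $m_T=m$. Hence
$$\hat\xi_T^{1/2}=\mathrm{dist}(-Z_T,\mathcal S_T)+o_p(1),\qquad\hat\theta_T-\theta_0=O_p(T^{-1/4}). \tag{B.4}$$

*Step 1: the bootstrap autocovariances.* We have $|u_t(\hat\theta_T)-u_t|\le C|\hat\theta_T-\theta_0|W_t$. So $\hat F\to F$ weakly in probability. For large $C_0$, both $\hat F$ and the empirical law $F_T$ of the errors belong to $\mathcal G$ with probability as close to one as desired, and we work on that event.

Pairing each residual with its error gives $D(\hat F,F_T)=O_p(|\hat\theta_T-\theta_0|^\tau)$. Since $\tau>k/2$ and $e\le k/8$, both this quantity and $|\hat\theta_T-\theta_0|^{k/2}$ are $O_p(T^{-e})$. Lemmas 2 and 3 and (A.2) then give, uniformly in $\delta$,
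$$|m(\delta;\hat\theta_T,\hat F)-m(\delta)|\le C|\delta|^{3k/2}+O_p(T^{-e^*})|\delta|^k .$$
For $|\delta|\le\varepsilon$, (A.1) and Assumption 4′ bound the right side by
$$\big[C\varepsilon^{3k/2-k'}+o_p(1)\big]\big(|m(\delta)|+T^{-1/2}\big).$$
For $\delta\in\Theta-\hat\theta_T$ with $|\delta|\ge\varepsilon$, continuity shows that the left side is $o_p(1)$, while $|m(\delta)|$ is bounded away from zero with probability tending to one. Since $\varepsilon$ is arbitrary and $3k/2>k'$,
$$m(\delta;\hat\theta_T,\hat F)=m(\delta)+o_p\big(|m(\delta)|+T^{-1/2}\big)\quad\text{uniformly on }\Theta-\hat\theta_T .$$

*Step 2: the bootstrap statistic.* Apply Lemma 1 conditionally on the data. With Step 1 and (A.1), the bootstrap sample satisfies (B.3) with the same function $m_T=m$. The minimum in Lemma 4 is attained at $\delta=O_p(T^{-1/4})$, so the shift of the feasible set has no effect. Hence
$$(\hat\xi_T^*)^{1/2}=\mathrm{dist}(-Z_T^*,\mathcal S_T)+o_p(1), \tag{B.5}$$
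where the conditional law of $Z_T^*$ converges in probability to that of $Z$.

*Step 3: comparison.* The functions $\mathrm{dist}(\cdot,\mathcal S_T)$ are 1-Lipschitz and vanish at zero. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which they converge locally uniformly. The limit is $\mathrm{dist}(\cdot,\mathcal S)$, where $\mathcal S$ is the closed set of limit points of the $\mathcal S_T$ along that subsequence. By (B.4) and (B.5), both laws then converge to that of $\mathrm{dist}^2(Z,\mathcal S)$.

This law has no atom in $(0,\infty)$. Indeed, if $z$ is at distance $x>0$ from $\mathcal S$, the open ball of radius $x$ around a nearest point touches $z$ and misses the level set $\{\mathrm{dist}(\cdot,\mathcal S)=x\}$. That level set has no Lebesgue density point and is therefore null. The distribution functions thus converge uniformly on $[x_0,\infty)$, which proves i).

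Under Assumptions 1–4, Proposition 2 identifies the limit as $\mathrm{dist}^2(Z,\mathcal C)$. Since $\mathcal C$ is closed and null, there is no atom at zero either. The convergence is then uniform on the whole line, and the bootstrap p-value is asymptotically uniform. This proves ii). QED
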